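\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\sgn}{sgn}

\title[Broadcasting and Adversarial Recolouring]
{Broadcasting on Random Trees: Adversarial Recolouring and Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colour is broadcast from the root of a random recursive tree with flip probability $q$. An adversary then recolours $k$ vertices, and the result is shown to an observer who does not know where the root is. How large must $k$ be to make the root colour unrecoverable by any method? We find the exact order of this threshold for the unified recursive trees of Kardas, Shneer and Wachtel. For the uniform recursive tree it is $n^{1-2q}$ for all $q<(1-1/e)/2$, although the majority rule already fails at $q=1/4$. Beyond $(1-1/e)/2$ the exponent changes and a logarithmic correction appears. For uniform and preferential attachment, any smaller order of recolourings leaves the optimal error probability asymptotically unchanged. For trees of bounded degree the exponent jumps to zero at the Kesten--Stigum point. The proof rests on a percolation criterion which holds for every finite tree.
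\end{abstract}

\maketitle

\section{Introduction}

In the broadcasting problem on a growing tree, each new vertex copies the colour of its parent, making a mistake with probability $q$. An observer sees the final coloured tree, without the order of arrivals, and has to guess the colour of the root. A guess based on a few central vertices can be spoiled by tampering with those vertices, whereas a vote among all vertices is harder to overturn. In this paper we determine how many colours must be altered to defeat \emph{every} way of guessing.

We work with the class of trees introduced in \cite{KSW}.

\begin{defn}[Unified recursive tree]
Assume that either $\alpha\ge0$ and $\beta>-1$, or $\alpha=-1/D_1$ and $\beta=D_2/D_1-1$ for integers $D_1\ge1$, $D_2\ge2$. The tree $T_1$ consists of the root $1$. To obtain $T_{n+1}$, join the vertex $n+1$ to a vertex $v\in T_n$ chosen with probability proportional to
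\[
\alpha\deg_n^+(v)+\beta\,\mathbf 1_{\{v\ne1\}}+1,
\]
where $\deg^+_n(v)$ is the number of children of $v$.
\end{defn}

These are all the admissible parameters of \cite{KSW} except for $\beta=-1$, which gives a deterministic star.

\begin{defn}[Broadcasting process]
Fix $q\in(0,1/2)$ and put $\gamma:=1-2q$. The colouring $B=(B_v)$ of a rooted tree takes values in $\{-1,1\}$. The colour of the root is uniform. The products $B_uB_v$ along the edges $uv$ are independent of it and of each other, and equal $-1$ with probability $q$.
\end{defn}

\begin{defn}[Error under recolouring]
An \emph{estimator} is a $\{-1,1\}$-valued function $\widehat B(T,\sigma,U)$ of an unrooted tree $T$, a colouring $\sigma$ and an independent uniform variable $U\in[-1,1]$, which is invariant under relabelling of the vertices. For real $k\ge0$ set
\[
R(n,q,k):=\inf_{\widehat B}\,\PP\left(\widehat B(T_n,\sigma,U)\ne B_1\text{ for some }\sigma\text{ with }d_H(\sigma,B)\le k\right),
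\]
where $d_H$ is the Hamming distance.
\end{defn}

Thus the adversary knows the labelled tree, the colours, the estimator and even $U$. The observer knows the parameters of the model and $k$.

The case $k=0$ goes back to Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}. For the uniform recursive tree they showed that the optimal error is asymptotically at most $q$, while the majority rule is no better than a coin toss for $q\ge1/4$. Althaus, Hartung and Steiner \cite{AHS} extended the analysis of the majority rule to further models. Kardas, Shneer and Wachtel \cite{KSW} obtained error bounds linear in $q$ for all unified recursive trees. Their martingales show that the lead of the majority colour is of order $n^a$, where
\[
a:=1-\frac{2q(\beta+1)}{\alpha+\beta+1},
\]
provided that $a>1/2$. This suggests the question of whether $n^a$ measures the robustness of the root colour itself, and of what replaces it when $a\le1/2$.

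Corrupted observations have been studied on trees with a known root. Janson and Mossel \cite{JM} considered random noise, and Moitra, Perry and Wein \cite{MPW} considered monotone adversaries. The closest work is that of Hopkins and Li \cite{HL}. They showed that a worst-case adversary who controls an inverse polynomial fraction of the leaves of a regular tree can prevent reconstruction. Their positive results concern adversaries restricted to random or well-spread positions. The coupling they use changes a vertex at depth $j$ with probability $\gamma^j$. On $T_n$, for $a>0$, it shows that any $k\gg n^a$ defeats all estimators. We shall see that this attack remains optimal well below $a=1/2$, but that it can also be wasteful by a power of $n$.

To state the result, put
\[
\lambda:=\frac{\beta+1}{\alpha+\beta+1},\qquad \mu:=1-\lambda,\qquad \psi(p):=\mu+\lambda\gamma^{2-p},
\]
so that $\psi(1)=a$ and $\psi(2)=1$. On $[0,\infty)$ the function $\psi(p)-p\psi'(p)$ decreases strictly from $\psi(0)$ to $-\infty$. If $\psi(0)>0$, we denote its zero by $p_*$. For $n\ge2$ define
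\begin{equation}\label{eq:hn}
h_n:=\begin{cases}
n^a, & \psi(0)>0,\ p_*>1,\\
n^a(\log n)^{-1/2}, & \psi(0)>0,\ p_*=1,\\
n^{\psi(p_*)/p_*}(\log n)^{-3/(2p_*)}, & \psi(0)>0,\ p_*<1,\\
1, & \psi(0)\le0.
\end{cases}
\end{equation}

\begin{theo}\label{thm:main}
For all $\alpha,\beta$ as above and all $q\in(0,1/2)$ the following hold.
\begin{itemize}
\item[(a)] If $k_n/h_n\to\infty$, then $R(n,q,k_n)\to1/2$.
\item[(b)] There is $c>0$ such that $R(n,q,ch_n)\le1/2-c$ for all large $n$.
\item[(c)] If $\alpha\ge0$ and $k_n/h_n\to0$, then $R(n,q,k_n)-R(n,q,0)\to0$.
\end{itemize}
\end{theo}

Let us describe the regimes in \eqref{eq:hn}. If $a>1/2$, convexity gives $\psi'(1)\le\psi(2)-\psi(1)<\psi(1)$, and we are in the first case. So, throughout the range considered in \cite{KSW}, the threshold has the same order as the lead of the majority. In general, the first case occurs exactly when
\[
\frac{\alpha}{\beta+1}+\gamma(1+\log\gamma)>0.
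\]
The second term has minimum $-e^{-2}$. Hence $h_n=n^a$ for every $q$ if $\alpha/(\beta+1)>e^{-2}$. If $0<\alpha/(\beta+1)<e^{-2}$, the third case occupies an interval of values of $q$, and the first case returns as $q$ approaches $1/2$.

The last case occurs exactly when $\alpha<0$ and $D_2\gamma^2\le1$. Then reconstruction from the true colours is possible by (b), but any $k_n\to\infty$ prevents it. This transition is discontinuous. Indeed, as $D_2\gamma^2\downarrow1$ we have $p_*\to0$ and
\[
\frac{\psi(p_*)}{p_*}=\psi'(p_*)\longrightarrow\frac{\log D_2}{2(D_2-1)}>0.
\]

For uniform attachment all quantities are explicit.

\begin{coro}\label{cor:uniform}
Let $\alpha=\beta=0$ and $q_*:=(1-e^{-1})/2\approx0.316$. Then
\[
h_n=\begin{cases}
n^{1-2q}, & q<q_*,\\
n^{1/e}(\log n)^{-1/2}, & q=q_*,\\
\bigl(n^{e\gamma^2}(\log n)^{-3/2}\bigr)^{\log(1/\gamma)}, & q>q_*.
\end{cases}
\]
One has $\limsup_n R(n,q,k_n)\le q$ if $k_n/h_n\to0$, and $R(n,q,k_n)\to1/2$ if $k_n/h_n\to\infty$.
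\end{coro}

The main new tool is Theorem~\ref{thm:finite}. It says that on an arbitrary finite rooted tree the number of tolerable recolourings is governed by the sum of $\gamma^{-\mathrm{depth}(v)}$ over the root cluster of percolation with parameter $\gamma^2$. It builds on the connection between reconstruction, weighted votes and capacity found by Evans, Kenyon, Peres and Schulman \cite{EKPS}, and on the capacity estimate of Lyons \cite{Lyons}. On $T_n$ this sum resembles the partition function of a branching random walk. The first three cases of \eqref{eq:hn}, with the powers $1/2$ and $3/2$, reflect the known freezing transition of such partition functions \cite{DS,HS,AS}.

\section{Weighted votes and percolation}

In this section $T$ is a fixed finite tree with root $o$. We write $d$ for the graph distance, $|v|=d(o,v)$, $u\wedge v$ for the last common ancestor, and $T^v$ for the subtree formed by $v$ and its descendants. Let $R_o(T,k)$ be the optimal error under $k$ recolourings when the observer knows the labelled tree and its root.

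Keep each edge independently with probability $\gamma^2$, and let $\CC$ be the cluster of $o$. Define
\[
W(T):=\sum_{v\in\CC}\gamma^{-|v|},\qquad \Phi_o(T,h):=\E\min\{1,W(T)/h\}.
\]

\begin{theo}\label{thm:finite}
For all $k,h>0$,
\[
\frac14\Phi_o(T,h)-\frac{2k}{h}\le1-2R_o(T,k)\le3\sqrt{\Phi_o(T,k)}.
\]
\end{theo}

Both the estimator and the attack come from one least squares problem. Among all votes $X(\sigma)=\sum_vw_v\sigma_v$ with weights $0\le w_v\le1/h$, take the one that minimises $\E(B_o-X(B))^2$. It is unique because the variables $B_v$ are linearly independent. We call it the \emph{optimal vote} for $(T,o,h)$ and write $X$ for $X(B)$. Put
\[
m:=\E[B_oX]=\sum_vw_v\gamma^{|v|},\qquad A_*:=\{v:w_v<1/h\}.
\]

\begin{lema}\label{lem:vote}
We have $\E X^2\le m\le1$ and
\begin{equation}\label{eq:split}
\PP(\CC\cap A_*\ne\emptyset)\le2m,\qquad \frac1h\sum_{v\notin A_*}\gamma^{|v|}\le m.
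\end{equation}
Moreover, $\frac34m\le\Phi_o(T,h)\le3m$.
\end{lema}

\begin{proof}
The first order conditions at the minimum are
\begin{equation}\label{eq:kkt}
\E[B_vX]\le\gamma^{|v|}\ \text{ if }w_v>0,\qquad \E[B_vX]\ge\gamma^{|v|}\ \text{ if }v\in A_*.
\end{equation}
Multiplying the first inequality by $w_v$ and summing gives $\E X^2\le m$. As $m^2\le\E X^2$, we get $m\le1$. The second bound in \eqref{eq:split} holds because $w_v=1/h$ outside $A_*$.

For the first bound we may assume $A_*\ne\emptyset$. Lyons' theorem \cite{Lyons} states that for a non-empty set $A\subset T$ there is a probability measure $\nu$ on $A$ with
\[
\PP(\CC\cap A\ne\emptyset)\le\frac2{\mathcal E(\nu)},\qquad \mathcal E(\nu):=\sum_{u,v}\nu(u)\nu(v)\gamma^{-2|u\wedge v|}.
\]
(It is usually stated for the set of leaves. For general $A$, apply it to the subtree spanned by $o$ and those elements of $A$ which have no strict ancestor in $A$.) Take $A=A_*$ and $X':=\sum_v\nu(v)\gamma^{-|v|}B_v$. Since $\E[B_uB_v]=\gamma^{d(u,v)}$, we have $\E X'^2=\mathcal E(\nu)$, and \eqref{eq:kkt} gives $\E[XX']\ge1$. By the Cauchy--Schwarz inequality $1\le m\,\mathcal E(\nu)$. This proves \eqref{eq:split}.

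It follows that
\[
\Phi_o(T,h)\le\PP(\CC\cap A_*\ne\emptyset)+\frac1h\E\sum_{v\in\CC\setminus A_*}\gamma^{-|v|}\le3m.
\]
Finally, let $\widetilde X:=\sum_{v\in\CC}w_v\gamma^{-|v|}\le W(T)/h$. The identity
\[
\gamma^{-|u|-|v|}\,\PP(u,v\in\CC)=\gamma^{d(u,v)}
\]
shows that $\E\widetilde X=m$ and $\E\widetilde X^2=\E X^2\le m$. Since $\min\{1,y\}\ge y-y^2/4$, we obtain $\Phi_o(T,h)\ge\frac34m$.
\end{proof}

The next lemma turns a stable statistic into an estimator. It also applies when the tree is random. Let $\chi(y):=\max\{-1,\min\{1,y\}\}$ and $\sgn 0:=1$.

\begin{lema}\label{lem:round}
Let $F$ be a real function of the coloured tree. Let $F_0$ and $\Delta\ge0$ be functions of the rooted tree and $B$ such that $|F(\sigma)-F_0|\le\Delta$ whenever $d_H(\sigma,B)\le k$. Then the error $r$ of the estimator $\sgn(F(\sigma)-U)$ under $k$ recolourings satisfies
\[
1-2r\ge\E\chi(B_oF_0)-\E\Delta\ge\E[B_oF_0]-\tfrac14\E F_0^2-\E\Delta.
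\]
\end{lema}

\begin{proof}
An error can be forced only if $B_oU\ge B_oF_0-\Delta$. The variable $B_oU$ is uniform on $[-1,1]$ and independent of the coloured rooted tree, and $\PP(U\ge y)=(1-\chi(y))/2$. It remains to note that $\chi$ is $1$-Lipschitz and that $\chi(y)\ge y-y^2/4$.
\end{proof}

We now construct the attack. The adversary leaves untouched a set $A$ which carries little information, and pays only for the vertices outside $A$. The two steps of the proof use known ideas: the first is a bound of the type used in \cite{EKPS}, and the second is the fact that boundary conditions reduce the influence of a parent on its child \cite{BKMP}.

\begin{lema}\label{lem:attack}
For every $A\subset T$ and $k>0$,
\[
1-2R_o(T,k)\le\sqrt{\PP(\CC\cap A\ne\emptyset)}+\frac1k\sum_{v\notin A}\gamma^{|v|}.
\]
\end{lema}

\begin{proof}
We may assume that $o\notin A$. Write $B_A=(B_v)_{v\in A}$ and $g_v:=\E[B_v\mid B_{A\cap T^v}]$. We first show that
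\begin{equation}\label{eq:chi2}
\E g_o^2\le\PP(\CC\cap A\ne\emptyset).
\end{equation}
Consider two observations of a uniform bit which are conditionally independent given the bit, and whose posterior means $g,g'\in(-1,1)$ have symmetric laws. Their joint law has density $1+gg'$ with respect to the product of the marginals, and the joint posterior mean is $g''=(g+g')/(1+gg')$. Writing $\E_\otimes$ for the product expectation and using $1/(1+y)\ge1-y$ and symmetry, we get
\[
\E[1-g''^2]=\E_\otimes\frac{(1-g^2)(1-g'^2)}{1+gg'}\ge\E[1-g^2]\,\E[1-g'^2].
\]
If $v$ is a child of $u$, then $\E[B_u\mid B_{A\cap T^v}]=\gamma g_v$. Hence, for $u\notin A$,
\[
1-\E g_u^2\ge\prod_{v\text{ child of }u}\bigl(1-\gamma^2\E g_v^2\bigr).
\]
The probability that $u$ is connected to $A\cap T^u$ satisfies this recursion with equality, and both quantities equal $1$ for $u\in A$. Induction from the leaves proves \eqref{eq:chi2}.

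We next couple colourings $\sigma^+$ and $\sigma^-$ distributed as $B$ given $B_o=1$ and $B_o=-1$. The total variation distance between $\sigma_A^+$ and $\sigma_A^-$ equals $\E|g_o|$, so we can make these restrictions agree with probability $1-\E|g_o|$. If they differ, we complete the two colourings independently.

Suppose that they agree. Conditionally on $B_A$, the colouring is still a Markov chain indexed by $T$. If the parent of $v$ has colour $s$, then $v$ has colour $b$ with probability proportional to $(1+\gamma sb)(1+g_vb)$. The total variation distance between these laws for $s=1$ and $s=-1$ is
\[
\frac12\left(\frac{g_v+\gamma}{1+\gamma g_v}-\frac{g_v-\gamma}{1-\gamma g_v}\right)=\frac{\gamma(1-g_v^2)}{1-\gamma^2g_v^2}\le\gamma.
\]
Couple the transitions maximally, starting from the root. Agreement is then always inherited, and disagreement passes along an edge with probability at most $\gamma$. So a vertex $v\notin A$ is a point of disagreement with conditional probability at most $\gamma^{|v|}$. By Markov's inequality,
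\[
\PP\bigl(d_H(\sigma^+,\sigma^-)>k\bigr)\le\E|g_o|+\frac1k\sum_{v\notin A}\gamma^{|v|}.
\]
If $d_H(\sigma^+,\sigma^-)\le k$, the adversary can present $\sigma^+$ in both cases, and any estimator, run with the same $U$, is wrong in one of them. Thus $2R_o(T,k)\ge\PP(d_H(\sigma^+,\sigma^-)\le k)$. Together with \eqref{eq:chi2} this gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Lemma~\ref{lem:round} to the optimal vote for $(T,o,h)$, with $F_0=X$ and $\Delta=2k/h$. By Lemma~\ref{lem:vote},
\[
1-2R_o(T,k)\ge\tfrac34m-2k/h\ge\tfrac14\Phi_o(T,h)-2k/h.
\]
For the upper bound take $h=k$, and $A=A_*$ in Lemma~\ref{lem:attack}. Then
\[
1-2R_o(T,k)\le\sqrt{2m}+m\le(1+\sqrt2)\sqrt{\tfrac43\Phi_o(T,k)}\le3\sqrt{\Phi_o(T,k)}.\qedhere
\]
\end{proof}

\section{Random walk representation of the cluster}

From now on $c$ and $C$ are positive constants which depend only on $\alpha,\beta,q$ and may change from line to line.

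We use the standard embedding in continuous time. Put $\rho:=1/(\alpha+\beta+1)$. A vertex with $j$ children gives birth at rate $\omega+\mu j$, where $\omega=\rho$ for the root and $\omega=\lambda$ otherwise. Let $\tau(v)$ be the birth time of $v$, with $\tau(1)=0$. The tree at time $\tau(n)$ is distributed as $T_n$. A tree with $n$ vertices has total birth rate $\rho+n-1$. Hence $\tau(n)$ has mean $\log n+O(1)$ and bounded variance, and
\begin{equation}\label{eq:time}
\text{the sequence }\tau(n)-\log n\text{ is tight.}
\end{equation}
Let $\CC$ now be the root cluster of $\gamma^2$-percolation on the infinite limiting tree, and set
\[
W(t):=\sum_{v\in\CC,\ \tau(v)\le t}\gamma^{-|v|}.
\]
This process is non-decreasing, and $W(T_n)=W(\tau(n))$.

\begin{lema}\label{lem:density}
Consider the point process of ages at which a vertex has a child joined to it by a retained edge. Its intensity is $\gamma^2\omega e^{\mu s}$, and its second factorial moment density is $\gamma^4\omega(\omega+\mu)e^{\mu(s+s')}$.
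\end{lema}

\begin{proof}
The birth rate $r(s)$ at age $s$ jumps by $\mu$ at rate $r(s)$. The generator multiplies the functions $r$ and $r(r+\mu)$ by $\mu$ and $2\mu$, respectively. Therefore
\[
\E r(s)=\omega e^{\mu s},\qquad \E[r(s)(r(s)+\mu)]=\omega(\omega+\mu)e^{2\mu s}.
\]
The density of births at two ages $s<s'$ is $\E[r(s)(r(s)+\mu)]e^{\mu(s'-s)}$. Percolation contributes a factor $\gamma^2$ for each birth.
\end{proof}

For the rest of this section assume that $\psi(0)>0$, and put
\[
\eta:=\log(1/\gamma),\qquad p:=\min\{p_*,1\},\qquad x:=\lambda\gamma^{2-p},\qquad \theta:=\psi(p)>0.
\]
Give the vertex $v$ the position
\[
V(v):=\theta\tau(v)-p\eta|v|.
\]
Let $S_1<S_2<\dots$ be the points of a Poisson process of rate $x$ on $(0,\infty)$, let $N(s)$ be its counting function, and put $S_0=0$. Then $Y_j:=\theta S_j-p\eta j$ is a random walk with steps bounded below by $-p\eta$. Since $\psi'(p)=\eta x$,
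\[
\E Y_1=\frac{\psi(p)-p\psi'(p)}{x}.
\]
This drift is positive if $p_*>1$ and zero if $p_*\le1$.

Write $v_i$ for the ancestor of $v$ at depth $i$. We have $\gamma^2\lambda e^{\mu s}=e^{\theta s-p\eta}\,xe^{-xs}$. So Lemma~\ref{lem:density} and the branching property give the many-to-one formula
\begin{equation}\label{eq:mto}
\E\sum_{v\in\CC,\ |v|=j}F(\tau(v_1),\dots,\tau(v_j))=\frac\rho\lambda\,\E\bigl[e^{Y_j}F(S_1,\dots,S_j)\bigr]
\end{equation}
for $j\ge1$ and $F\ge0$. The same formula, without the factor $\rho/\lambda$, holds for the descendants of any non-root vertex, with times and depths measured from that vertex.

\begin{lema}\label{lem:second}
Let $Z=\sum_{v\in\CC}f(v)$, where $f(v)\ge0$ is a function of $\tau(v_0),\dots,\tau(v_{|v|})$. For $u\in\CC$, let $z(u)$ be the expected contribution to $Z$ of $u$ and its descendants, given the generations up to $|u|$. Then
\[
\E Z^2\le C\,\E\sum_{u\in\CC}z(u)^2.
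\]
\end{lema}

\begin{proof}
Write $z(u)=f(u)+z^+(u)$, and group the terms of $Z^2$ according to the last common ancestor $u$. By Lemma~\ref{lem:density}, the pair density of the children of $u$ is $(\omega+\mu)/\omega$ times the product of the intensities. The group belonging to $u$ therefore has conditional expectation
\[
f(u)^2+2f(u)z^+(u)+\frac{\omega+\mu}{\omega}z^+(u)^2\le Cz(u)^2.\qedhere
\]
\end{proof}

When $\E Y_1=0$ we shall use known estimates for centred walks with finite variance. For $y\ge0$ and $j\ge0$,
\begin{equation}\label{eq:ballot}
\PP\Bigl(\min_{i\le j}Y_i\ge-y\Bigr)\le\frac{C(1+y)}{\sqrt{1+j}},\qquad \PP\Bigl(\min_{i\le j}Y_i\ge0\Bigr)\ge\frac{c}{\sqrt{1+j}},
\end{equation}
see \cite[Section 2.1]{Aidekon}. Further, let $\varphi(0)=0$, and suppose that $|\varphi(i)|$ and $|\varphi(j)-\varphi(j-i)|$ are at most $\frac32\log(1+i)$ for all $i\le j$. By \cite[Lemma 3.1]{Mallein}, uniformly in such $\varphi$ and in $y,z\ge0$,
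\begin{equation}\label{eq:excursion}
\PP\bigl(Y_i\ge\varphi(i)-y\text{ for }i\le j,\ Y_j\le\varphi(j)-y+z\bigr)\le\frac{C(1+y)(1+z)^2}{(1+j)^{3/2}}.
\end{equation}

We also need a version of \eqref{eq:ballot} at a given time rather than a given depth. For $s,y\ge0$ put
\[
G(s,y):=\sum_{j\ge0}\PP\Bigl(s-1<S_j\le s,\ \min_{i\le j}Y_i\ge-y\Bigr).
\]

\begin{lema}\label{lem:G}
We have $G(s,y)\le1+x$. If $\E Y_1=0$, then $G(s,y)\le C(1+y)(1+s)^{-1/2}$.
\end{lema}

\begin{proof}
The first bound is clear, and it gives the second one for $s<2$. Let $s\ge2$. The Poisson points in $(s-1,s]$ are independent of the earlier ones, so
\[
G(s,y)\le x\,\PP\Bigl(\min_{i\le N(s-1)}Y_i\ge-y\Bigr).
\]
Now use \eqref{eq:ballot} and the Poisson tail bound
\begin{equation}\label{eq:poisson}
\PP\bigl(N(s-1)\notin[xs/4,2xs]\bigr)\le Ce^{-cs}.\qedhere
\end{equation}
\end{proof}

\section{Asymptotic properties of $W(t)$}

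We say that $W(t)$ \emph{has order} $H(t)$ if
\[
\lim_{M\to\infty}\limsup_{t\to\infty}\PP(W(t)>MH(t))=0
\quad\text{and}\quad
\liminf_{t\to\infty}\PP(W(t)\ge cH(t))>0
\]
for some $c>0$. We use the same term for sequences. In the next two lemmas $\psi(0)>0$.

\begin{lema}\label{lem:high}
If $p_*>1$, then $W(t)$ has order $e^{at}$. If $p_*=1$, then $W(t)$ has order $e^{at}t^{-1/2}$.
\end{lema}

\begin{proof}
Here $p=1$, $\theta=a$ and $\gamma^{-|v|}=e^{a\tau(v)-V(v)}$.

\emph{Upper bounds.} By \eqref{eq:mto},
\[
\E W(t)=1+\frac\rho\lambda\int_0^txe^{as}\,ds\le Ce^{at},
\]
which suffices for $p_*>1$. For $p_*=1$ and $K>0$, let $E_K$ be the event that $V(v)\ge-K$ for all $v\in\CC$. Applying \eqref{eq:mto} to the vertices at which an ancestral line first goes below $-K$, we get $\PP(E_K^c)\le Ce^{-K}$. By \eqref{eq:mto} and Lemma~\ref{lem:G},
\[
\E[W(t);E_K]\le C\sum_{r=0}^{\lfloor t\rfloor}e^{a(t-r)}G(t-r,K)\le C(1+K)e^{at}t^{-1/2}.
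\]
It remains to apply Markov's inequality and let $K\to\infty$.

\emph{Lower bounds.} Put $\delta:=\frac12\E Y_1\ge0$ and $K:=\eta+\delta$. Call $v\in\CC$ \emph{good} if $V(v_i)\ge\delta i-K$ for all $i\le|v|$. For $t\ge2$ set
\[
Z:=\sum_{v\text{ good},\ t-1<\tau(v)\le t}e^{-V(v)},
\]
so that $W(t)\ge e^{a(t-1)}Z$.

Write $N=N(t-1)$. If $Y_i\ge\delta i$ for all $i\le N$, then $Y_{N+1}\ge\delta(N+1)-K$. Independently of this, $S_{N+1}\le t$ with probability $1-e^{-x}$. Thus \eqref{eq:mto} yields
\[
\E Z\ge c\,\PP(Y_i\ge\delta i\text{ for all }i\le N).
\]
If $p_*>1$, the walk $Y_i-\delta i$ has positive drift, and so $\E Z\ge c$. If $p_*=1$, then \eqref{eq:ballot} and \eqref{eq:poisson} give $\E Z\ge ct^{-1/2}$ for large $t$.

In the notation of Lemma~\ref{lem:second}, $z(u)=0$ unless $u$ is good and $\tau(u)\le t$. For such $u$, the many-to-one formula gives
\[
z(u)\le Ce^{-V(u)}G(t-\tau(u),K+V(u)).
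\]
Consequently,
\begin{equation}\label{eq:Z2}
\E Z^2\le C\sum_{j\ge0}\E\bigl[e^{-Y_j}G^2(t-S_j,K+Y_j);\ S_j\le t,\ Y_i\ge\delta i-K\text{ for }i\le j\bigr].
\end{equation}
If $p_*>1$, this is at most $C\sum_je^{-\delta j}\le C$.

If $p_*=1$, then $a=\eta x$ and $S_j=j/x+Y_j/a$. On the event in \eqref{eq:Z2} we therefore have
\[
1+|t-j/x|\le C(1+t-S_j)(1+K+Y_j),
\]
and Lemma~\ref{lem:G} gives
\[
G^2(t-S_j,K+Y_j)\le\frac{C(1+K+Y_j)^3}{1+|t-j/x|}.
\]
Split the range of $Y_j$ into unit intervals and use \eqref{eq:excursion} with $\varphi=0$. This leads to
\[
\E Z^2\le C\sum_{j\ge0}\frac1{(1+j)^{3/2}(1+|t-j/x|)}\le\frac Ct.
\]
Indeed, the terms with $|t-j/x|\ge t/2$ contribute $O(1/t)$, and the others contribute $O(t^{-3/2}\log t)$.

In both cases $\E Z^2\le C(\E Z)^2$ for large $t$. The Paley--Zygmund inequality gives $\PP(Z\ge\frac12\E Z)\ge c$, as required.
\end{proof}

When $p_*<1$, the sum $W(t)$ is dominated by the deepest vertices of the cluster.

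\begin{lema}\label{lem:frozen}
If $p_*<1$, then $W(t)$ has order $(e^{\theta t}t^{-3/2})^{1/p_*}$.
\end{lema}

\begin{proof}
Put $\zeta:=p_*\eta<\eta$ and $L(t):=(\theta t-\frac32\log t)/\zeta$. The claimed order is $\gamma^{-L(t)}$.

\emph{Lower bound.} We use the following consequence of A\"{\i}d\'ekon's theorem \cite[Theorem 1.1]{Aidekon}. Consider a non-lattice branching random walk started at $0$, possibly with infinitely many children per particle. Assume that, with sums over the first generation,
\[
\E\sum1>1,\qquad \E\sum e^{-V}=1,\qquad \E\sum Ve^{-V}=0,\qquad \E\sum V^2e^{-V}<\infty,
\]
and that $\sum(1+V_+)e^{-V}$ has a finite second moment. Then the probability that generation $\ell$ contains a particle below $\frac32\log\ell$ has a positive limit.

With positive probability, the vertex $2$ is born before time $1$ and belongs to $\CC$. Its descendants in $\CC$, with positions measured from $V(2)$, form a branching random walk satisfying these assumptions. Indeed, the mean number of children is $\int_0^\infty\lambda\gamma^2e^{\mu s}ds\in(1,\infty]$, because $\psi(0)>0$. The next three conditions follow from the many-to-one formula, since $Y_1$ is centred with finite variance. The displacements have a density, and the second moment condition follows from Lemma~\ref{lem:density} and the bound $V\ge-\zeta$ in the first generation.

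Take $\ell=\lfloor L(t)\rfloor-C_0$, with an integer $C_0$ so large that $\zeta\ell+\frac32\log\ell\le\theta(t-1)$ for all large $t$. A particle of generation $\ell$ below $\frac32\log\ell$ is born at most $t-1$ after the vertex $2$. Hence $W(t)\ge\gamma^{-\ell}\ge c\gamma^{-L(t)}$ with probability bounded away from zero.

\emph{Upper bound.} We use the logarithmic barrier familiar from the study of the minimum, as in \cite{Mallein}. Fix $K\ge1$, and now let $\ell$ be the smallest positive integer with
\[
\zeta\ell+\tfrac32\log(\ell+1)-K>\theta t.
\]
Then $\ell\le L(t)+C_K$ for large $t$, where $C_K$ may depend on $K$. For $0\le j\le\ell$ put
\[
\varphi(j):=\frac32\log\frac{\ell+1}{\ell+1-j},\qquad b_j:=\varphi(j)-K.
\]
Since $0\le\varphi(j)-\varphi(j-i)\le\frac32\log(1+i)$ for $i\le j\le\ell$, the estimate \eqref{eq:excursion} applies at every $j\le\ell$.

Let $E_K$ be the event that $V(v)\ge b_{|v|}$ for all $v\in\CC$ with $|v|\le\ell$. If the walk $Y$ first falls below the barrier at step $j$, then $e^{Y_j}\le e^{b_j}$ and $Y_{j-1}\le b_{j-1}+\zeta+\frac32\log2$. By \eqref{eq:mto} and \eqref{eq:excursion},
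\begin{equation}\label{eq:cross}
\PP(E_K^c)\le C(1+K)e^{-K}\sum_{j=1}^{\ell}\left(\frac{\ell+1}{j(\ell+1-j)}\right)^{3/2}\le C(1+K)e^{-K}.
\end{equation}

A vertex $v$ of depth $j=\ell-r$, where $0\le r\le\ell$, which is born by time $t$ satisfies
\[
V(v)\le\theta t-\zeta j<b_\ell+\zeta r=b_j+\zeta r+\tfrac32\log(1+r).
\]
On $E_K$ this is impossible for $v\in\CC$ and $r=0$. So on $E_K$ only depths smaller than $\ell$ contribute to $W(t)$. For $r\ge1$, \eqref{eq:mto} and \eqref{eq:excursion} give
\begin{align*}
\E\bigl[\#\{v\in\CC:|v|=j,\ \tau(v)\le t\};E_K\bigr]
&\le Ce^{b_\ell+\zeta r}\frac{(1+K)(1+r)^2}{(1+j)^{3/2}}\\
&\le Ce^{\zeta r}(1+r)^{7/2},
\end{align*}
where we used $\ell+1\le(1+j)(1+r)$. Since $\zeta<\eta$,
\[
\E[W(t);E_K]\le C\gamma^{-\ell}\sum_{r\ge1}e^{-(\eta-\zeta)r}(1+r)^{7/2}\le C\gamma^{-C_K}\gamma^{-L(t)}.
\]
Markov's inequality and \eqref{eq:cross}, with $K\to\infty$, complete the proof.
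\end{proof}

\begin{prop}\label{prop:W}
In all four cases of \eqref{eq:hn}, $W(T_n)$ has order $h_n$. In particular,
\begin{equation}\label{eq:Phi}
\liminf_{n\to\infty}\E\Phi_1(T_n,h_n)>0,
\end{equation}
and $\E\Phi_1(T_n,k_n)\to0$ whenever $k_n/h_n\to\infty$.
\end{prop}

\begin{proof}
If $\psi(0)\le0$, then $\alpha<0$ and $D_2\gamma^2\le1$. The root has $D_1$ children in the limiting tree, and below each of them the cluster is a Galton--Watson tree with offspring law $\mathrm{Bin}(D_2,\gamma^2)$. So $\CC$ is almost surely finite, and $1\le W(T_n)\le W(\infty)<\infty$.

Otherwise, Lemmas~\ref{lem:high} and~\ref{lem:frozen} show that $W(t)$ has order $H(t)$, where $H(\log n)=h_n$. By \eqref{eq:time} and monotonicity,
\[
W(\log n-s)\le W(T_n)\le W(\log n+s)
\]
with probability as close to one as we wish, for a large fixed $s$ and all large $n$. As $H(t\pm s)/H(t)$ has a finite positive limit, the result follows.
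\end{proof}

\section{Proof of the main result}

\subsection*{Part (a)}
Revealing the labels of $T_n$ can only help the observer. By Theorem~\ref{thm:finite}, Jensen's inequality and Proposition~\ref{prop:W},
\[
0\le1-2R(n,q,k_n)\le3\sqrt{\E\Phi_1(T_n,k_n)}\longrightarrow0.
\]

\subsection*{Part (b)}
As in \cite{ADLV}, we replace the unknown root by a centroid, that is, a vertex whose removal leaves components of size at most $n/2$. Let $D$ be the largest distance from the root to a centroid. We first check that $\E D\le C$.

For $v\ge2$ put $\xi_v(n):=\lambda+|T_n^v|-1$. The vertex $n+1$ joins $T_n^v$ with probability $\xi_v(n)/(\rho+n-1)$, so $\xi_v$ evolves as one colour in a P\'olya urn. In particular,
\[
\frac{\xi_v(n)(\xi_v(n)+1)}{(\rho+n-1)(\rho+n)},\qquad n\ge v,
\]
is a martingale, and $\E|T_n^v|^2\le C(n/v)^2$. Every vertex $v$ on the path from the root to a centroid has $|T_n^v|\ge n/2$. Hence
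\[
\E D\le\frac4{n^2}\sum_{v=2}^n\E|T_n^v|^2\le C.
\]

Now fix the tree and a vertex $u$ at distance $j$ from the root. With probability $\gamma^{2j}$ the path between $1$ and $u$ is retained. On this event the two vertices have the same cluster, and the sum $W$ computed with root $u$ is at least $\gamma^j$ times the sum computed with root $1$. Both sums are increasing in the set of retained edges, so
\[
\Phi_u(T_n,h_n)\ge\gamma^{3j}\Phi_1(T_n,h_n).
\]
Let $X_u$ be the optimal vote for $(T_n,u,h_n)$. Its weights are non-negative and $d(1,v)\le j+d(u,v)$. Therefore, by Lemma~\ref{lem:vote},
\[
\E[B_1X_u\mid T_n]\ge\gamma^j\,\E[B_uX_u\mid T_n]\ge\tfrac13\gamma^{4j}\Phi_1(T_n,h_n).
\]

Let $X$ be the average of $X_u$ over the centroids $u$. This statistic is invariant under relabelling, its weights lie in $[0,1/h_n]$, and $\E X^2\le1$. For every $j$,
\[
\E[B_1X]\ge\tfrac13\gamma^{4j}\bigl(\E\Phi_1(T_n,h_n)-\PP(D>j)\bigr).
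\]
Choosing $j$ large and using \eqref{eq:Phi}, we find $c_1>0$ with $\E[B_1X]\ge c_1$ for all large $n$. Lemma~\ref{lem:round}, applied to $c_1X$, gives
\[
1-2R(n,q,k)\ge\tfrac34c_1^2-2c_1k/h_n.
\]
The right hand side is at least $c_1^2/2$ for $k\le c_1h_n/8$.

\subsection*{Part (c)}
We first recover the original colour of each likely root from its large branches, and then imitate the optimal estimator for uncorrupted data.

Since $\alpha\ge0$, we have $\psi(0)>0$, and $h_n$ is regularly varying with positive index. We can thus choose $\varepsilon_n\to0$ so slowly that $\varepsilon_nn\to\infty$ and
\[
e_n:=\frac{2k_n}{\min\{h_j:\varepsilon_nn\le j\le n\}}\longrightarrow0.
\]
For adjacent vertices $u,v$, let $T^{u,v}$ be the component of $T_n\setminus\{u\}$ containing $v$. Call $v$ a \emph{heavy} neighbour of $u$ if $|T^{u,v}|\ge\varepsilon_nn$. In that case let $X^{u,v}$ be the optimal vote for $(T^{u,v},v,h_{|T^{u,v}|})$. Let $\overline X_u$ be the average of $X^{u,v}$ over the heavy neighbours of $u$, or zero if there are none.

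Any $k_n$ recolourings change $\overline X_u$ by at most $e_n$. Call $u$ \emph{safe} if $B_u\overline X_u(B)>e_n$. For a safe vertex,
\begin{equation}\label{eq:safe}
\sgn\overline X_u(\sigma)=B_u\quad\text{whenever }d_H(\sigma,B)\le k_n.
\end{equation}

\begin{lema}\label{lem:safe}
The root is safe with probability tending to one.
\end{lema}

\begin{proof}
Let $J_n$ be the number of heavy neighbours of the root. The root gives birth at rate at least $\rho$, so it eventually has infinitely many children. For each $v\ge2$, the P\'olya urn from part (b) shows that $|T_n^v|/n$ converges almost surely to a beta distributed, hence positive, limit. It follows that $J_n\to\infty$ almost surely.

Condition on the partition of $\{2,\dots,n\}$ into the branches at the root. The total attachment weight of a branch depends only on its size. The branches are therefore conditionally independent, and each is a unified recursive tree with parameters $(\alpha/(\beta+1),0)$. These parameters give the same $\lambda$ and $\mu$, and hence the same sequence $(h_j)$.

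The variables $B_1X^{1,v}=(B_1B_v)\,B_vX^{1,v}$, for heavy $v$, are thus conditionally independent. By Lemma~\ref{lem:vote} and \eqref{eq:Phi}, for large $n$ their conditional means are at least some $c_2>0$, and their conditional second moments are at most $1$. By Chebyshev's inequality, for every fixed $j\ge1$ and large $n$,
\[
\PP(1\text{ is not safe})\le\PP(J_n<j)+\frac1{j(c_2-e_n)^2}.
\]
Let $n\to\infty$ and then $j\to\infty$.
\end{proof}

Relabel $T_n$ by an independent uniform permutation. Denote the resulting unrooted tree by $T$ and the new label of the root by $o$. Put $\pi(u):=\PP(o=u\mid T)$. The law of the colouring of a given tree does not depend on which vertex is the root, so also $\pi(u)=\PP(o=u\mid T,B)$. Consequently,
\[
g:=\E[B_o\mid T,B]=\sum_u\pi(u)B_u
\qquad\text{and}\qquad
1-2R(n,q,0)\le\E|g|.
\]
Define
\[
\widehat g(\sigma):=\sum_u\pi(u)\sgn\overline X_u(\sigma),\qquad \Pi:=\sum_{u\text{ not safe}}\pi(u).
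\]
The statistic $\widehat g$ is invariant under relabelling. Being safe is determined by $(T,B)$, so $\E\Pi=\PP(o\text{ is not safe})\to0$ by Lemma~\ref{lem:safe}. By \eqref{eq:safe}, $|\widehat g(\sigma)-g|\le2\Pi$ whenever $d_H(\sigma,B)\le k_n$.

Fix $\varepsilon>0$, and apply Lemma~\ref{lem:round} with $F=\widehat g/\varepsilon$, $F_0=g/\varepsilon$ and $\Delta=2\Pi/\varepsilon$. Since $\chi$ is odd,
\[
\E\chi(B_og/\varepsilon)=\E[g\,\chi(g/\varepsilon)]\ge\E|g|-\varepsilon.
\]
We conclude that
\[
0\le R(n,q,k_n)-R(n,q,0)\le\frac\varepsilon2+\frac{\E\Pi}{\varepsilon}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (c), and with it Theorem~\ref{thm:main}.\qed

\section{The threshold for uniform recursive trees}

It remains to prove Corollary~\ref{cor:uniform}. For $\alpha=\beta=0$ we have $\lambda=1$, $\mu=0$ and
\[
\psi(p)=\gamma^{2-p},\qquad \psi(p)-p\psi'(p)=\gamma^{2-p}(1-p\eta).
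\]
Thus $a=\gamma$, $p_*=1/\eta$ and $\psi(p_*)=e\gamma^2$. The condition $p_*>1$ is equivalent to $\gamma>1/e$, that is, to $q<q_*$. Substituting these values into \eqref{eq:hn} gives the stated formula for $h_n$.

By \cite{ADLV}, the uniform recursive tree satisfies $\limsup_nR(n,q,0)\le q$. The two assertions on $R(n,q,k_n)$ now follow from parts (c) and (a) of Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{ADLV22}

\bibitem[ADLV22]{ADLV}
L.~Addario-Berry, L.~Devroye, G.~Lugosi and V.~Velona,
\emph{Broadcasting on random recursive trees},
Ann. Appl. Probab. \textbf{32} (2022), 497--528.

\bibitem[Aid13]{Aidekon}
E.~A\"{\i}d\'ekon,
\emph{Convergence in law of the minimum of a branching random walk},
Ann. Probab. \textbf{41} (2013), 1362--1426; arXiv:1101.1810.

\bibitem[AS14]{AS}
E.~A\"{\i}d\'ekon and Z.~Shi,
\emph{The Seneta--Heyde scaling for the branching random walk},
Ann. Probab. \textbf{42} (2014), 959--993.

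\bibitem[AHS24]{AHS}
E.~Althaus, L.~Hartung and R.~Steiner,
\emph{A random walk approach to broadcasting on random recursive trees},
arXiv:2405.04385 (2024).

\bibitem[BKMP05]{BKMP}
N.~Berger, C.~Kenyon, E.~Mossel and Y.~Peres,
\emph{Glauber dynamics on trees and hyperbolic graphs},
Probab. Theory Related Fields \textbf{131} (2005), 311--340.

\bibitem[DS88]{DS}
B.~Derrida and H.~Spohn,
\emph{Polymers on disordered trees, spin glasses, and traveling waves},
J. Statist. Phys. \textbf{51} (1988), 817--840.

\bibitem[EKPS00]{EKPS}
W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman,
\emph{Broadcasting on trees and the Ising model},
Ann. Appl. Probab. \textbf{10} (2000), 410--433.

\bibitem[HL24]{HL}
S.~B.~Hopkins and A.~Li,
\emph{Adversarially-robust inference on trees via belief propagation},
arXiv:2404.00768 (2024).

\bibitem[HS09]{HS}
Y.~Hu and Z.~Shi,
\emph{Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees},
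Ann. Probab. \textbf{37} (2009), 742--789.

\bibitem[JM04]{JM}
S.~Janson and E.~Mossel,
\emph{Robust reconstruction on trees is determined by the second eigenvalue},
Ann. Probab. \textbf{32} (2004), 2630--2649.

\bibitem[KSW26]{KSW}
T.~Kardas, V.~Shneer and V.~Wachtel,
\emph{Broadcasting on random trees: martingale methods and error bounds},
arXiv:2606.22960 (2026).

\bibitem[Lyo92]{Lyons}
R.~Lyons,
\emph{Random walks, capacity and percolation on trees},
Ann. Probab. \textbf{20} (1992), 2043--2088.

\bibitem[Mal16]{Mallein}
B.~Mallein,
\emph{Asymptotic of the maximal displacement in a branching random walk},
Grad. J. Math. \textbf{1} (2016), 92--104; arXiv:1605.08292.

\bibitem[MPW16]{MPW}
A.~Moitra, W.~Perry and A.~S.~Wein,
\emph{How robust are reconstruction thresholds for community detection?},
Proc. 48th ACM Symposium on Theory of Computing (2016), 828--841.

\end{thebibliography}

\end{document}
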